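# Sharp Joint Error Bounds for Koopman Semigroup Estimation in Stochastic Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic Dynamic Mode Decomposition (SDMD) estimates a Koopman semigroup from $m$ samples, $N$ dictionary functions and a time step $h$. The convergence theory of Xu et al. takes three limits in succession and ends with strong convergence on bounded time intervals, without a rate. We analyze the powers of the computed matrix with all three parameters finite. For general dictionaries, under a stability hypothesis, the limits can be taken simultaneously. For elliptic diffusions on the $d$-torus with a Fourier dictionary, we prove error bounds in operator norm that are uniform over all times $t\ge t_0>0$. SDMD then needs only $O(N\log N)$ samples. For $C^s$ coefficients it attains the rate $(\log m/m)^{s/d}$, which is optimal up to the logarithm. With snapshot pairs in place of generator values, the same regression attains the exact minimax rate jointly in $m$ and $h$.

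**Keywords:** stochastic Koopman operator, Markov semigroup, dynamic mode decomposition, finite-sample bounds, minimax rates

## 1 Introduction

Models in molecular dynamics, climate science and neuroscience are often stochastic and known only through samples. The Koopman semigroup describes such a model by linear operators that propagate expectations of observables. Extended Dynamic Mode Decomposition (EDMD) [2] and its generator version [3] approximate these operators by regression on a dictionary. In [1], Xu, Shao, Ishikawa, Hashimoto, Logothetis and Shen introduced SDMD and studied it in the iterated limit $\lim_{N\to\infty}\lim_{h\to0}\lim_{m\to\infty}$.

A forecast to time $t$ uses the power $t/h$ of a random matrix, and an iterated limit does not control this power. Several works address parts of the problem. Sampling errors of EDMD and its generator version are bounded in [4–7], and [8] controls empirical projections in a Galerkin method for the backward Kolmogorov operator. In [9], it is shown that the approximate semigroups need not be uniformly exponentially bounded. In [10], the resolvent is estimated from data with a small lag, and [11] uses ellipticity to estimate a value function. In [12, 13], transition operators are estimated at a fixed lag.

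Our contributions are as follows.

- **A simultaneous limit.** For general dictionaries and possibly degenerate noise, the sampling error accumulates as the square root of the number of steps. This yields convergence in a joint limit (Theorem 4.2).
- **Operator-norm bounds on an infinite time interval.** For elliptic diffusions, our main result (Theorem 4.3) bounds the complete semigroup error explicitly in $N$, $h$ and $m$. The process need not be reversible, and the sampling law need not be invariant.
- **Optimality.** The resulting rate is minimax for snapshot data, and minimax up to a logarithm for generator data (Theorem 4.9).

Section 2 fixes the setting and Section 3 defines the estimators. Section 4 contains the results and proofs. Section 5 compares them with earlier work, and Section 6 concludes.

## 2 Stochastic Koopman Operator

Consider $dX_t=b(X_t)\,dt+\sigma(X_t)\,d\mathbf W_t$ on a state space $\mathcal M$, and put $a=\sigma\sigma^\top/2$. Let $\rho$ be a probability measure on $\mathcal M$. Unmarked norms, inner products and adjoints refer to $\mathcal F=L^2(\rho)$. As in [1], we assume that
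$$\mathcal K^tf(x)=\mathbb E[f(X_t)\mid X_0=x]$$
is a strongly continuous semigroup on $\mathcal F$. Its generator acts on smooth functions by $\mathcal Af=a:\nabla^2f+b\cdot\nabla f$.

Sections 4.2 and 4.3 concern the following class. A $C^r$ norm is the largest supremum norm of a derivative of order at most $r$ of an entry.

**Assumption 2.1.** Here $\mathcal M=(\mathbb R/2\pi\mathbb Z)^d$ with normalized Lebesgue measure $dx$, and $\rho$ has a density, also written $\rho$. For an integer $s\ge2$ and some $\Lambda\ge2$,
$$a\succeq\Lambda^{-1}I,\qquad \rho\ge\Lambda^{-1},\qquad \|a\|_{C^s},\ \|b\|_{C^{s-1}},\ \|\rho\|_{C^s}\le\Lambda .$$

Fix $t_0>0$. Under this assumption, $c$ and $C$ denote positive constants depending only on $d,s,\Lambda,t_0$. With $\beta=\operatorname{div}(\rho a)-\rho b\in C^{s-1}$,
$$-\langle\mathcal Af,g\rangle=\int\big(\rho a\nabla f\cdot\nabla\bar g+(\beta\cdot\nabla f)\bar g\big)dx,\qquad \mathcal A^*g=\rho^{-1}\operatorname{div}(\rho a\nabla g+\beta g).$$
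Put $B=\omega-\mathcal A$ with a sufficiently large constant $\omega$. We use the following standard facts. The first three also hold for $B^*$.

**(E1)** $\operatorname{Re}\langle Bf,f\rangle\ge c\|f\|_{H^1}^2$ and $|\langle Bf,g\rangle|\le C\|f\|_{H^1}\|g\|_{H^1}$.

**(E2)** $B$ has domain $H^2$, and $\|f\|_{H^{r+2}}\asymp\|Bf\|_{H^r}$ for $r=0,\dots,s-2$ [23, Theorems 8.8 and 8.10].

**(E3)** By sectoriality, $\|B^le^{-tB}\|\le C_lt^{-l}$. Hence $\|e^{-tB}\|_{L^2\to H^1}\le Ct^{-1/2}$. For $t\ge c$, both $e^{-tB}$ and $Be^{-tB}$ have norm at most $C$ from $L^2$ to $H^s$.

**(E4)** There is an invariant density $\mu\le C$, and $\|\mathcal K^tf-\mu(f)\|\le Ce^{-ct}\|f\|$ for $t\ge0$. Indeed, Aronson's bounds [24] place the time-one transition density between $c$ and $C$, and Doeblin's theorem applies.

Since $\mathcal A^*1$ is bounded, Gronwall's inequality also gives
$$\int\mathcal K^tg\,d\rho\le e^{2\omega t}\int g\,d\rho\qquad(g\ge0,\ t\ge0).\tag{1}$$

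## 3 Computation Method

**Notation.** Let $\mathcal F_N\subset\mathcal D(\mathcal A)$ be the span of $N$ linearly independent real dictionary functions, and let $P$ be the orthogonal projection onto it. Define $\phi_x\in\mathcal F_N$ by $f(x)=\langle f,\phi_x\rangle$ for $f\in\mathcal F_N$. Write $(u\otimes v)f=\langle f,v\rangle u$ and $\kappa=\operatorname{ess\,sup}_x\|\phi_x\|^2$.

The points $x_1,\dots,x_m$ are independent with law $\rho$, and $\mathbb E_m$ denotes the sample average. We have $\mathbb E[\phi_x\otimes\phi_x]=I$. The empirical Gram operator is $\widehat G=\mathbb E_m[\phi_x\otimes\phi_x]$.

We consider two kinds of response $\xi(f)$ at a sample point $x$.

- **(G) Generator data:** $\xi(f)=f(x)+h\mathcal Af(x)$.
- **(S) Snapshot data:** $\xi(f)=f(y)$, where $y$ is the state at time $h$ of a path started at $x$. The $m$ pairs $(x,y)$ are independent.

The least-squares estimator and its large-data limit are the operators on $\mathcal F_N$ given by
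$$\widehat Kf=\widehat G^{-1}\mathbb E_m[\xi(f)\phi_x],\qquad K_Nf=\mathbb E[\xi(f)\phi_x].$$
In case (G), $\widehat K$ is the SDMD matrix of [1], and $K_N=I+hP\mathcal A$. In case (S), it is the EDMD matrix, which minimizes the regression loss of [1, Section 5], and $K_N=P\mathcal K^h$. With the residual $r(f)=\xi(f)-K_Nf(x)$,
$$(\widehat K-K_N)f=\widehat G^{-1}\mathbb E_m[r(f)\phi_x],\qquad\mathbb E[r(f)\phi_x]=0.\tag{2}$$
In all probability statements, a singular $\widehat G$ counts as a failure.

## 4 Convergence Analysis

We first prove a joint limit for general dictionaries. We then derive rates for elliptic diffusions and show that they are optimal.

### 4.1 Convergence in the Joint Limit

The proof of [1, Theorem 4.14] obtains an exponential bound for each $N$ separately. The Trotter–Kato theorem needs one bound for all $N$, and this can fail [9]. We therefore state a stability hypothesis explicitly.

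**Assumption 4.1.** We have $\kappa<\infty$, and there are $\omega\ge0$ and $\tau\in[h,1]$ such that:

- in case (G), $2\langle\mathcal Af,f\rangle+\tau\|\mathcal Af\|^2\le2\omega\|f\|^2$ on $\mathcal F_N$;
- in case (S), $\tau=h$ and (1) holds.

If $\|\mathcal K^t\|\le e^{\omega_0t}$ with $\omega_0\ge0$, the first inequality holds for every dictionary, with $\omega=\omega_0+1$ and $\tau=\min(1,2\|\mathcal A|_{\mathcal F_N}\|^{-2})$.

**Theorem 4.2.** Under Assumption 4.1, for $T\ge1$ and $0<\epsilon\le1$,
$$\mathbb P\Big(\max_{jh\le T}\|\widehat K^j-K_N^j\|>e^{\omega T}\epsilon\Big)\le\frac{20\,\kappa NT}{m\tau\epsilon^2}.$$
Suppose also that $\omega$ is fixed and that each $f\in\mathcal D(\mathcal A)$ is a graph-norm limit of elements $f_N\in\mathcal F_N$. Then, along every sequence with $N\to\infty$, $h\to0$ and $m\tau/(\kappa N)\to\infty$,
$$\sup_{t\le T}\|\widehat K^{\lfloor t/h\rfloor}Pf-\mathcal K^tf\|\to0\quad\text{in probability, for every }f\in\mathcal F.$$

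**Proof of Theorem 4.2.** The argument is a discrete form of the Miyadera–Voigt perturbation method [21]. First,
$$\|K_Nf\|^2+\frac\tau h\,\mathbb E\,r(f)^2\le e^{2\omega h}\|f\|^2.\tag{3}$$
In case (S), the left side equals $\mathbb Ef(y)^2$, so (1) applies. In case (G), $r(f)=h((I-P)\mathcal Af)(x)$, so the left side is at most $\|f\|^2+2h\langle\mathcal Af,f\rangle+h\tau\|\mathcal Af\|^2$.

Choose an orthonormal basis $(u_l)$ of the space of random variables $\{r(f):f\in\mathcal F_N\}$, which has dimension at most $N$. Put $\zeta^2=\sum_l\|\mathbb E_m[u_l\phi_x]\|^2$. Each $u_l\phi_x$ is centered by (2), so $\mathbb E\zeta^2\le\kappa N/m$. Likewise $\mathbb E\|\widehat G-I\|_{\rm HS}^2\le\kappa N/m$.

Let $U=e^{-\omega h}K_N$ and $\widehat U=e^{-\omega h}\widehat K$. By (3), $U$ is a contraction. If $\|\widehat G-I\|\le1/2$, then (2) and (3) give
$$\|(\widehat U-U)f\|^2\le4\zeta^2\,\frac h\tau\,\big(\|f\|^2-\|Uf\|^2\big).$$
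The right side telescopes along the orbit $U^lf$. By Cauchy–Schwarz, for $jh\le T$,
$$\sum_{l<j}\|(\widehat U-U)U^lf\|\le\gamma\|f\|,\qquad\gamma=2\zeta\sqrt{T/\tau}.$$
Since $\widehat U^j-U^j=\sum_{l<j}\widehat U^{j-1-l}(\widehat U-U)U^l$, the quantity $E=\max_{jh\le T}\|\widehat U^j-U^j\|$ satisfies $E\le(1+E)\gamma$. Thus $\gamma\le\epsilon/2$ implies $E\le\epsilon$. Markov's inequality bounds the two exceptional probabilities by $4\kappa N/m$ and $16\kappa NT/(m\tau\epsilon^2)$. This proves the first claim.

For the second, $e^{-\omega t}\mathcal K^t$ is a contraction semigroup, by graph-norm density in case (G) and by Jensen's inequality in case (S). Also $P\to I$ strongly. The quotient $(K_Nf_N-f_N)/h$ equals $P\mathcal Af_N$ or $h^{-1}P\int_0^h\mathcal K^t\mathcal Af_N\,dt$. In both cases $(Uf_N-f_N)/h\to(\mathcal A-\omega)f$. For contractions, this convergence of generators implies $U^{\lfloor t/h\rfloor}Pf\to e^{-\omega t}\mathcal K^tf$ uniformly on $[0,T]$, for every $f\in\mathcal F$ [22, Chapter 1, Theorem 6.5]. Combine this with the first claim. ∎

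### 4.2 Convergence in Operator Norm, Uniformly in Time

From now on Assumption 2.1 holds. Let $\Pi_r$ be Fourier truncation to the frequencies $|k|\le r$, and let $\mathcal F_N$ be the range of $\Pi_n$. Then $N\asymp n^d$ and $\kappa\le\Lambda N$. Operators are extended complex-linearly. For $\delta\in(0,1)$, put
$$L=\log(2N/\delta),\qquad\ell_1(n)=1,\quad\ell_2(n)=\log n,\quad\ell_d(n)=n^{d-2}\ \ (d\ge3).$$

**Theorem 4.3 (main theorem).** There is a constant $C=C(d,s,\Lambda,t_0)$ such that, for $n\ge C$, each of the following holds with probability at least $1-\delta$.

**(a) SDMD.** In case (G), if $hn^2\le1/C$ and $m\ge CNL$, then
$$\sup_{jh\ge t_0}\|\widehat K^j\Pi_n-\mathcal K^{jh}\|\le C\Big(n^{-s}+h+\sqrt{NL/m}\Big).\tag{4}$$
If also $\|b\|_{C^s}\le\Lambda$, then truncating the observable once, at frequency $n/2$, removes the sampling term:
$$\sup_{jh\ge t_0}\|\widehat K^j\Pi_{n/2}-\mathcal K^{jh}\|\le C(n^{-s}+h).\tag{5}$$

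**(b) Snapshots.** In case (S), if $h\le1/C$ and $mh\ge CNL^2$, then
$$\sup_{jh\ge t_0}\|\widehat K^j\Pi_n-\mathcal K^{jh}\|\le C\Bigg(n^{-s}+\sqrt{\Big(\frac Nm+\frac{\ell_d(n)}{mh}\Big)\log\frac2\delta}\,\Bigg).\tag{6}$$

Part (b) has no time-discretization bias and no restriction on $hn^2$.

The proof treats the sampling error as a relative perturbation of the discretized generator, so its absolute size need not be small. We need five lemmas. The first uses the Ritt resolvent condition [18], and the second adapts an iteration from finite element theory [17].

**Lemma 4.4.** Let $U$ act on a finite-dimensional complex Hilbert space. Suppose that $D=I-U$ is invertible and that, for some $C_0\ge1$ and all $f$,
$$|\langle Df,f\rangle|\le C_0(\|f\|^2-\|Uf\|^2).\tag{7}$$
Let $\widehat U=U+YD$ and $F_j=\widehat U^j-U^j$. There are $c,C$ depending only on $C_0$ such that, if $\|Y\|\le c$, then for $j\ge1$ and $i\ge0$:

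1. $\|DU^j\|\le C/j$ and $\|F_j\|\le C\|Y\|$.
2. $\|U^iF_j\|\le\frac Cj\|U^iD^{-1}Y\|$ and $\|F_jU^i\|\le\frac Cj\big(\|D^{-1}YU^i\|+\|D^{-1}Y\|\|Y\|\big)$.
3. There is a curve $\Gamma_j$ on which $R=(z-U)^{-1}$ satisfies $\|DR\|\le C$, and $\|F_jf\|\le C\max_{z\in\Gamma_j}\|YDRf\|$.

*Proof.* Put $\gamma=1/(2C_0)$. By (7), every $w$ in the numerical range of $U$ satisfies $1-|w|\ge\gamma|1-w|$. Let $\Omega$ be the set of $z\ne1$ with $1-|z|\le\frac\gamma2|z-1|$. For $z\in\Omega$,
$$|z-w|\ge|z|-|w|\ge\gamma|1-w|-\tfrac\gamma2|z-1|\ge\tfrac\gamma2|z-1|-\gamma|z-w|.$$
Hence $\|R\|\le C/|z-1|$ and $\|DR\|=\|I-(z-1)R\|\le C$ on $\Omega$. For small $c$, the operator $X=YDR$ has norm at most $1/2$. Then $\widehat R=(z-\widehat U)^{-1}=R(I-X)^{-1}$ exists, and
$$\widehat R-R=\widehat RX=RX(I-X)^{-1}=RX+RX^2(I-X)^{-1},\qquad RX=(DR)(D^{-1}Y)(DR).\tag{8}$$

Let $\Gamma_j$ be the closed curve $z=\exp\big(\mathrm i\varphi+\frac1j-\frac{\gamma|\varphi|}{2\pi}\big)$, $|\varphi|\le\pi$. A point with argument $\varphi$ on or outside $\Gamma_j$ satisfies $1-|z|\le\gamma|\varphi|/(2\pi)$ and $|z-1|\ge2|z|^{1/2}|\sin(\varphi/2)|\ge|\varphi|/\pi$. It therefore lies in $\Omega$, so $\Gamma_j$ encloses both spectra. On $\Gamma_j$ we have $|z-1|\ge c/j$ and $\int_{\Gamma_j}|z|^j|dz|\le C/j$.

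Now write $DU^j=\frac1{2\pi\mathrm i}\int_{\Gamma_j}z^jDR\,dz$ and $F_j=\frac1{2\pi\mathrm i}\int_{\Gamma_j}z^j(\widehat R-R)\,dz$. Claims 1 and 3 follow from the first expression in (8) and $\|\widehat R\|\le Cj$. Claim 2 follows from the other two expressions, since $U$ commutes with $DR$. ∎

**Lemma 4.5.** Let $U$ and $\widehat U$ have all powers bounded by $C_0$, and put $F_l=\widehat U^l-U^l$. If $p\ge2$, $i\ge1$ and $j\ge pi$, then
$$\|F_j\|\le C(p,C_0)\max_{i\le l\le j}\big(\|F_l\|^p+\|F_lU^i\|+\|U^iF_l\|\big).$$

*Proof.* Write $j=l_1+\dots+l_p$ with each $l_r\ge i$, and expand $\prod_r(U^{l_r}+F_{l_r})-U^j$. One term is $F_{l_1}\cdots F_{l_p}$. Each other term contains a factor $F_l$ adjacent to a factor $U^{l'}$ with $l'\ge i$. ∎

For $h\le1$, define
$$S=e^{-hB},\quad M=(I-S)/h,\quad S_N=PS|_{\mathcal F_N},\quad M_N=PM|_{\mathcal F_N}.$$
For a function with Fourier coefficients $f_k$, put
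$$\lambda_k=1+|k|^2,\qquad w_k=\min(\lambda_k,1/h),\qquad|f|_r^2=\sum_kw_k^r|f_k|^2.$$
Split $f=f'+f''$, where $f'$ contains the modes with $\lambda_k\le1/h$. Then $|f|_2\asymp\|f'\|_{H^2}+\|f''\|/h$. The next lemma gives elliptic estimates for $M$ that are uniform in $h$ and $n$.

**Lemma 4.6.** The following statements hold, and so do their counterparts for $B^*$.

1. $\|Mf\|\asymp|f|_2$ and $\|Sf\|_{H^2}\le C|f|_2$.
2. $|\langle Mf,g\rangle|\le C|f|_1|g|_1$ and $2h\operatorname{Re}\langle Mf,f\rangle\ge\|f\|^2-\|Sf\|^2\ge ch|f|_1^2$.
3. $|f|_2\le C\|M_Nf\|$ on $\mathcal F_N$, and $\|M_N^{-1}PM\|\le C$.

In particular, $U=S_N$ satisfies the hypotheses of Lemma 4.4.

*Proof.* 1. We have $\|M\|\le2/h$, and $M=h^{-1}\int_0^he^{-tB}B\,dt$ on $H^2$. Also $\|S\|_{H^2\to H^2}\le C$ and $\|S\|_{L^2\to H^2}\le C/h$. Applying these bounds to $f'$ and $f''$ gives both upper estimates.

By (E1), $\|S\|<1$, so $M^{-1}=hI+h\sum_{l\ge1}S^l$. By (E3),
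$$\Big\|h\sum_{l\ge1}BS^l-\int_h^\infty Be^{-tB}dt\Big\|\le C\sum_{l\ge1}\frac{h^2}{(lh)^2}\le C.$$
The integral equals $S$. Thus $h\sum_{l\ge1}S^l$ has norm at most $C$ from $L^2$ to $H^2$, and $|M^{-1}g|_2\le C\|g\|$.

2. By part 1 for $M$ and $M^*$, the form is bounded by $C|f|_2|g|_0$ and by $C|f|_0|g|_2$. Interpolation gives the first bound. The next inequality follows from $2\operatorname{Re}\langle f-Sf,f\rangle=\|f\|^2-\|Sf\|^2+\|f-Sf\|^2$.

For the last inequality, take $f$ smooth and put $u=e^{-tB}f$. By (E1),
$$\|f\|^2-\|Sf\|^2\ge c\int_0^h\big(\|u\|_{H^1}^2+\|\dot u\|_{H^{-1}}^2\big)dt.$$
With $t_k=\min(h,1/\lambda_k)$, we have $|f_k|^2\le\frac2{t_k}\int_0^{t_k}|u_k|^2+2t_k\int_0^{t_k}|\dot u_k|^2$. Multiplying by $hw_k=\lambda_kt_k\le1$ gives
$$hw_k|f_k|^2\le2\int_0^h\big(\lambda_k|u_k|^2+\lambda_k^{-1}|\dot u_k|^2\big)dt.$$
Sum over $k$ and extend by density.

3. For $f\in\mathcal F_N$, put $u=M^{-1}M_Nf$ and $e=f-\Pi_nu$. Since $PM(u-f)=0$, we have $\langle Me,e\rangle=\langle M(u-\Pi_nu),e\rangle$. Part 2 gives $|e|_1\le C|u-\Pi_nu|_1$.

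Let $w_*=\min(1+n^2,1/h)$. Then $w_k\le w_*$ for $|k|\le n$ and $w_k\ge w_*$ otherwise. Hence $|e|_2\le w_*^{1/2}|e|_1\le C|u|_2$, and so $|f|_2\le C|u|_2\le C\|M_Nf\|$. Finally, the adjoint of $M_N^{-1}PM$ is $M^*(M_N^*)^{-1}P$, which is bounded by the estimates just proved, applied to $B^*$. ∎

From now on let $h\le\min(1,t_0/(4ds))$, and put
$$i=\lfloor t_0/(sh)\rfloor,\qquad\mathcal J=\{j:t_0\le jh\le4t_0\}.$$
Then $i\ge4d$ and $ih\ge c$. Every $j\in\mathcal J$ satisfies $j\ge si$.

**Lemma 4.7.** We have $\|S_N^i\|_{\rm HS}\le C$, and $\|S_N^jP-S^j\|\le Cn^{-s}$ for $j\in\mathcal J$.

*Proof.* Lemmas 4.4 and 4.6 give, for $f\in\mathcal F_N$ and $l\ge1$,
$$\|SS_N^lf\|_{H^2}\le C\|M_NS_N^lf\|\le C(lh)^{-1}\|f\|,\tag{9}$$
and the same bound for the adjoints. Take $l=\lfloor i/d\rfloor-1$. The operator $S_N^{l+1}=PSS_N^l$ factors boundedly through $H^2$, so its $r$-th singular value is at most $Cr^{-2/d}$. Its Schatten $2d$-norm is therefore bounded. Hölder's inequality for $d$ such factors proves the first claim.

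For the second claim, let $Q=M_N^{-1}PM-P$. This operator has norm at most $C$ and vanishes on $\mathcal F_N$. Hence
$$\|Qu\|+\|(I-P)u\|\le Cn^{-r}\|u\|_{H^r}\qquad(0\le r\le s).$$
A direct calculation gives $S_NP-PS=(I-S_N)Q$. Put $F_l=S_N^lP-S^l$. Telescoping, followed by summation by parts over $r\ge q$, yields for $0\le q\le l$
$$F_l=(Q-I+P)S^l-S_N^{l-q}QS^q+\sum_{r=q}^{l-1}S_N^{l-1-r}Q(S^r-S^{r+1})+\sum_{r=0}^{q-1}S_N^{l-1-r}(I-S_N)QS^r.\tag{10}$$
Let $i\le l\le4t_0/h$. For $r\ge i/2$, (E3) gives $\|S^r\|_{L^2\to H^s}\le C$ and $\|S^r-S^{r+1}\|_{L^2\to H^s}\le Ch$. Taking $q=0$ in (10) gives $\|F_lS^i\|\le Cn^{-s}$. The same argument for $B^*$ gives $\|S^iF_l\|\le Cn^{-s}$.

Now take $q=\lceil l/2\rceil$. Everything in (10) except the last sum is $O(n^{-s})$. In that sum, $\|S_N^{l-1-r}(I-S_N)\|\le Ch$. The terms with $r\ge1$ thus contribute at most $Ch\sum_{1\le r<q}n^{-1}(rh)^{-1/2}\le C/n$. The term $r=0$ equals $-S_N^{l-1}PS(I-P)$, and its adjoint has norm at most $Cn^{-2}$ by (9).

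So $\|F_l\|\le C/n$. Apply Lemma 4.5 to $U=S$ and $\widehat U=PSP$, with $p=s$. ∎

**Lemma 4.8.** Let $\widehat K$ be any operator on $\mathcal F_N$ with $\widehat K1=1$. For $\Pi\in\{\Pi_n,\Pi_{n/2}\}$, put
$$e(\Pi)=n^{-s}+\max_{j\in\mathcal J}\|(\widehat K^j-\mathcal K^{jh})\Pi\|.$$
If $e(\Pi_n)\le c$, then $\sup_{jh\ge t_0}\|\widehat K^j\Pi-\mathcal K^{jh}\|\le Ce(\Pi)$ for both choices of $\Pi$.

*Proof.* For $t\in[t_0,4t_0]$, both $\mathcal K^t$ and $\rho(\mathcal K^t)^*$ are bounded from $L^2$ to $H^s$. Hence $(I-\Pi)\mathcal K^t$ and $\mathcal K^t(I-\Pi)$ have norm at most $Cn^{-s}$. Put
$$J=\lceil t_0/h\rceil,\qquad E_j=\widehat K^j\Pi-\mathcal K^{jh},\qquad H=\widehat K^J\Pi-\Pi\mathcal K^{Jh}.$$
Then $\|H\|\le Ce(\Pi)$, and $\|E_j\|\le Ce(\Pi)$ for $J\le j<2J$. Iterating $E_{j+J}=\widehat K^jH+E_j\mathcal K^{Jh}$ gives
$$E_{j+lJ}=E_j\mathcal K^{lJh}+\sum_{r<l}\widehat K^{j+(l-1-r)J}H\mathcal K^{rJh}.$$
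Since $H1=0$, (E4) gives $\|H\mathcal K^t\|\le C\|H\|\exp(-ct)$. Thus, for all $j\ge J$,
$$\|E_j\|\le Ce(\Pi)\Big(1+\max_{J\le l<j}\|\widehat K^l\|\Big).$$
For $\Pi=\Pi_n$ we have $\|\widehat K^j\|\le C+\|E_j\|$. If $e(\Pi_n)$ is small, induction on $j$ gives $\sup_{j\ge J}\|\widehat K^j\|\le C$. Insert this in the last display. ∎

**Proof of Theorem 4.3(b).** Put
$$V=\sum_{|k|\le n}w_k^{-1},\qquad\varepsilon^2=\frac V{mh},\qquad\eta^2=\frac N{mh}.$$
Then $Nh\le V\le N$ and $V\le C(Nh+\ell_d(n))$. In particular $\varepsilon\le\eta$. By the sample condition, we may assume $\eta L\le c$ with $c$ as small as needed.

*Step 1: the perturbation.* Define a random $v\in\mathcal F_N$ by $\langle f,v\rangle=e^{-\omega h}r(M_N^{-1}f)/h$. Let $Z=\mathbb E_m[\phi_x\otimes v]$ and $Y=\widehat G^{-1}Z$. By (2), the summands of $Z$ are centered, and
$$\widehat S:=e^{-\omega h}\widehat K=S_N+Y(I-S_N).$$
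We claim that
$$\|M_N^{-1}\phi_x\|^2\le CV,\quad\|v\|^2\le\frac{CV}{h^2},\quad\mathbb E[\|v\|^2\mid x]\le\frac{CV}h,\quad\mathbb E[v\otimes v]\preceq\frac ChI.\tag{11}$$
The first bound follows from $|g(x)|\le\sqrt V|g|_2$ on $\mathcal F_N$ and Lemma 4.6(3) for $M_N^*$.

For the others, take a unit vector $f\in\mathcal F_N$ and put $g=M_N^{-1}f$, so that $|g|_2\le C$. Write
$$r(g)=g(y)-g(x)-((K_N-I)g)(x).$$
The function $(K_N-I)g$ has norm at most $Ch$, and hence supremum at most $Ch\sqrt N\le C\sqrt{hV}$. Moreover,
$$|g(y)-g(x)|^2\le C\sum_{|k|\le n}w_k^{-2}|e^{\mathrm ik\cdot y}-e^{\mathrm ik\cdot x}|^2.$$
The right side does not depend on $f$. Each squared increment is at most $4$ and has conditional mean at most $C\min(1,h|k|^2)\le Chw_k$. This proves the second and third bounds.

Finally, Itô's formula and (1) give $\mathbb E|g'(y)-g'(x)|^2\le Ch\|g'\|_{H^2}^2\le Ch$. Also (1) gives $\mathbb E|g''(y)-g''(x)|^2\le C\|g''\|^2\le Ch^2$. This proves the fourth bound.

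*Step 2: concentration.* We apply Lemma A.1 to four averages. By (11), $\|M_N^{-1}\|\le C$ and $\|S_N^i\|_{\rm HS}\le C$, their variance parameters are bounded as follows.

| Average | Norm | Variance parameter |
|---|---|---|
| $Z$ | operator | $CN/h$ |
| $M_N^{-1}Z$ | operator | $CV/h$ |
| $S_N^iM_N^{-1}Z$ | Hilbert–Schmidt | $CV/h$ |
| $M_N^{-1}ZS_N^i$ | Hilbert–Schmidt | $CV/h$ |

For the first two rows, a summand $u\otimes v$ has second moments $\mathbb E[\|v\|^2u\otimes u]$ and $\mathbb E[\|u\|^2v\otimes v]$. The third row uses the conditional bound on $\|v\|^2$ and $\mathbb E\|S_N^iM_N^{-1}\phi_x\|^2\le C$. The fourth uses the first bound in (11) and $\mathbb E\|(S_N^i)^*v\|^2\le C/h$.

Every summand has rank at most one and norm at most $C\sqrt{NV}/h$. The linear term in Lemma A.1 is therefore at most $C\varepsilon\eta L\le C\varepsilon$. The lemma also gives $\|\widehat G-I\|\le C\sqrt{NL/m}\le1/2$. Allowing failure probability $\delta/5$ in each application, we obtain
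$$\|Y-Z\|\le C\sqrt{NL/m}\;\eta\sqrt L\le C\sqrt{N/m}\le C\varepsilon,$$
and consequently
$$\|Y\|\le C\eta\sqrt L,\qquad\|M_N^{-1}Y\|\le C\varepsilon\sqrt L,\qquad\|S_N^iM_N^{-1}Y\|+\|M_N^{-1}YS_N^i\|\le C\varepsilon\sqrt{\log(2/\delta)}.$$

*Step 3: powers.* Lemma 4.4 applies with $D=hM_N$. For $F_l=\widehat S^l-S_N^l$ and $l\ge i$, it gives
$$\|F_l\|^2\le C\varepsilon^2L\le C\varepsilon,\qquad\|S_N^iF_l\|+\|F_lS_N^i\|\le C\varepsilon\sqrt{\log(2/\delta)}.$$
Lemma 4.5 with $p=2$, together with Lemma 4.7, now yields
$$e(\Pi_n)\le C\big(n^{-s}+\varepsilon\sqrt{\log(2/\delta)}\big).$$
This is small under our hypotheses, and $\widehat K1=1$. Lemma 4.8 gives (6). ∎

**Proof of Theorem 4.3(a).** *Step 1: deterministic error.* Put $B_N=PB|_{\mathcal F_N}$. Letting the step tend to zero at fixed $n$ in Lemmas 4.6(3) and 4.7 gives
$$\|f\|_{H^2}\le C\|B_Nf\|\quad(f\in\mathcal F_N),\qquad\|e^{-tB_N}P-e^{-tB}\|\le Cn^{-s}\quad(t_0\le t\le4t_0).\tag{12}$$
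Let $h'=h/(1+\omega h)$ and $U=K_N/(1+\omega h)=I-h'B_N$. Since $\|B_Nf\|\le Cn\|f\|_{H^1}$ and $hn^2$ is small,
$$\|f\|^2-\|Uf\|^2=2h'\operatorname{Re}\langle Bf,f\rangle-h'^2\|B_Nf\|^2\ge ch\|f\|_{H^1}^2.$$
So $U$ satisfies (7), by (E1).

Taylor's formula gives $U-e^{-h'B_N}=h^2B_N^2E$, where $\|E\|\le C$ and $E$ commutes with $B_N$. By Lemma 4.4(1) and sectoriality, $B_N^2U^l$ and $B_N^2e^{-lh'B_N}$ have norm at most $C(lh)^{-2}$ for $l\ge2$. In the telescoping sum for $U^j-e^{-jh'B_N}$, each term has an exponent of at least $(j-1)/2$. For $j\in\mathcal J$, that sum therefore has norm at most $Cjh^2\le Ch$.

Replacing $jh'$ by $jh$, and $(1+\omega h)^j$ by $e^{\omega jh}$, costs another $Ch$. By (12),
$$\|K_N^jP-\mathcal K^{jh}\|\le C(n^{-s}+h)\qquad(j\in\mathcal J).\tag{13}$$

*Step 2: sampling error.* Let $\widehat Pu=\widehat G^{-1}\mathbb E_m[u(x)\phi_x]$ be the empirical projection. Then
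$$\widehat K/(1+\omega h)=U+Y(I-U),\qquad Y=(\widehat P-P)\mathcal AB_N^{-1}=\widehat G^{-1}\mathbb E_m[\phi_x\otimes v],$$
where now $\langle f,v\rangle=((I-P)\mathcal AB_N^{-1}f)(x)$.

Derivatives preserve $\mathcal F_N$. So (12) gives $\|v\|^2\le CN$ and $\mathbb E[v\otimes v]\preceq CI$. By Lemma A.1, with probability at least $1-\delta$,
$$\|\widehat G-I\|+\|Y\|\le C\sqrt{NL/m}.$$
Lemma 4.4(1), (13) and Lemma 4.8 prove (4).

*Step 3: removing the sampling term.* The truncation is motivated by dealiasing in spectral methods [20]. We use the principle that smoothness of an operator under translations implies approximation by banded matrices [19].

We work on the event of Step 2. Fix $z\in\Gamma_j$ and put
$$W=h'(z-U)^{-1}=\big((z-1)/h'+B_N\big)^{-1}.$$
Then $YDR=(\widehat P-P)\mathcal AW$ and $B_NW=DR$. By (12), $\|W\|_{L^2\to H^2}\le C$.

Let $B_N(\theta)$ and $W(\theta)$ be the conjugates of these operators by translation through $\theta\in\mathbb R^d$. On $\mathcal F_N$ we have $B_N=(\Pi_n\rho\Pi_n)^{-1}\Pi_n\rho B$, and conjugation only translates $a,b,\rho$. These coefficients are bounded in $C^s$, and $\rho\ge\Lambda^{-1}$. Thus the derivatives of $B_N(\theta)$ of order at most $s$ have norm at most $C$ from $H^2$ to $L^2$. Repeated use of $\partial W=-W(\partial B_N)W$ gives the same bound for the derivatives of $W(\theta)$, from $L^2$ to $H^2$.

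Choose an even Schwartz function $\chi$ whose Fourier transform equals one near zero and is supported in the ball of radius $1/4$. Put $W_1=\int W(\theta/n)\chi(\theta)\,d\theta$. Taylor's formula gives
$$\|W-W_1\|_{L^2\to H^2}\le Cn^{-s}.$$
The Fourier matrix of $W_1$ has entries $\widehat\chi((k-k')/n)W_{kk'}$, so $W_1$ raises the degree by at most $n/4$. Mollifying $a$ and $b$ in the same way gives an operator $\mathcal A_1$. Its coefficients have degree at most $n/4$ and are uniformly within $Cn^{-s}$ of those of $\mathcal A$.

Let $f$ be a unit vector of degree at most $n/2$. Then $\mathcal A_1W_1f$ lies in $\mathcal F_N$ and is annihilated by $\widehat P-P$. Hence $YDRf=(\widehat P-P)u$, where
$$u=(\mathcal A-\mathcal A_1)W_1f+\mathcal A(W-W_1)f.$$
Pointwise, $|u|$ is bounded by a sum of at most $C$ terms $|g|$, with $g\in\mathcal F_N$ and $\|g\|\le Cn^{-s}$. Since $\frac12I\preceq\widehat G\preceq\frac32I$, we get $\|u\|^2+\mathbb E_m|u|^2\le Cn^{-2s}$. Also $\|\widehat Pu\|^2\le2\mathbb E_m|\widehat Pu|^2\le2\mathbb E_m|u|^2$.

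Thus $\|YDRf\|\le Cn^{-s}$. Lemma 4.4(3) and (13) give $e(\Pi_{n/2})\le C(n^{-s}+h)$, and Lemma 4.8 proves (5). ∎

### 4.3 Optimality of the Rates

Define
$$\mathfrak r(m,h)=m^{-s/(2s+d)}+\begin{cases}(mh)^{-1/2},&d=1,\\ (\log(mh)/(mh))^{1/2},&d=2,\\ (mh)^{-s/(2s+d-2)},&d\ge3.\end{cases}$$
Below, $C_\delta$ may also depend on $\delta$. Errors are measured in operator norm.

**Theorem 4.9.** Fix $t\ge t_0$.

**(a)** Consider the class in Assumption 2.1 with $\|b\|_{C^s}\le\Lambda$. If $m\ge C_\delta$, then $n$ and $h$ can be chosen so that the bound (5) is at most $C(\log(2m/\delta)/m)^{s/d}$.

Conversely, take any estimator of $\mathcal K^t$ based on the sample points and the values of $a,b$ there. For some member of the class, its error is at least $cm^{-s/d}$ with probability at least $1/2$.

**(b)** Consider the class in Assumption 2.1. If $h\le c$ and $mh\ge C_\delta$, then $n$ can be chosen so that the bound (6) is at most $C\sqrt{\log(2/\delta)}\,\mathfrak r(m,h)$.

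Conversely, let $h\le1$ and $mh\ge2$, and take any estimator of $\mathcal K^t$ based on $m$ snapshot pairs. For some member of the class, its error is at least $c\,\mathfrak r(m,h)$ with probability at least $1/8$.

For the lower bounds we take $\rho=1$. For a real function $u$ with mean zero and $\|u\|_{C^s}\le1$, let $\mathbb P_u$ be the law of one snapshot pair when $a=I$ and $b=2\nabla u$. This system satisfies Assumption 2.1 and has invariant density $\mu_u\propto e^{2u}$.

**Lemma 4.10.** For $h\le1$,
$$\mathrm{KL}(\mathbb P_u\|\mathbb P_{\tilde u})\le h\|\nabla(u-\tilde u)\|_\infty^2,\qquad\mathrm{KL}(\mathbb P_u\|\mathbb P_0)\le C\big(\|u\|^2+\|\nabla u\|_\infty^4\big).$$

*Proof.* The first bound holds for the path laws by Girsanov's theorem, and hence for their endpoints.

For the second, let $X_r=X_0+\sqrt2\,\mathbf W_r$, and define
$$\Xi_r=\sqrt2\int_0^r\nabla u(X)\cdot d\mathbf W,\qquad\mathcal E_r=\exp\big(\Xi_r-\tfrac12\langle\Xi\rangle_r\big).$$
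Then $\mathcal E_h$ is the likelihood ratio of the paths. We have $\mathbb E(\mathcal E_r-1)^2\le Cr\|\nabla u\|_\infty^2$ and $\mathcal E_h-1-\Xi_h=\int_0^h(\mathcal E-1)\,d\Xi$. Therefore
$$\mathbb E(\mathcal E_h-1-\Xi_h)^2\le C\|\nabla u\|_\infty^4.$$
By Itô's formula, $\Xi_h=u(X_h)-u(X_0)-\int_0^h\Delta u(X_r)\,dr$. Condition on $X_0=x$ and $\sqrt2\,\mathbf W_h=z$. The lift of $X_r$ is then Gaussian with mean $x+rz/h$ and covariance $2r(h-r)I/h$. For fixed $z$, the map $u\mapsto\mathbb E[\Xi_h\mid x,z]$ is thus a Fourier multiplier whose symbol has modulus at most
$$2+|k|^2\int_0^he^{-|k|^2r(h-r)/h}dr\le2+2|k|^2\int_0^\infty e^{-|k|^2r/2}dr=6\qquad(k\ne0).$$
Since $x$ is uniform and independent of $z$, this conditional mean has $L^2$ norm at most $6\|u\|$. The snapshot pair is a function of $(x,z)$, so $\mathrm{KL}\le\chi^2\le\mathbb E\big(\mathbb E[\mathcal E_h-1\mid x,z]\big)^2$. The claim follows. ∎

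**Proof of Theorem 4.9.** *Upper bounds.* In (a), take $n=\lfloor c(m/\log(2m/\delta))^{1/d}\rfloor$ and $h=cn^{-s}$. In (b), take
$$n=\Big\lfloor\min\big(m^{1/(2s+d)},\,(mh)^{1/(2s+(d-2)_+)}\big)\Big\rfloor.$$
Then $mh\ge n^{d+2}$, and $n\to\infty$ as $mh\to\infty$. So Theorem 4.3 applies, and substitution gives the stated rates.

*Reduction to invariant densities.* For two members of the class with $\rho=1$, (E4) gives
$$\tilde\mu(f)-\mu(f)=\sum_{l\ge0}\tilde\mu\Big((\tilde{\mathcal K}^t-\mathcal K^t)\big(\mathcal K^{lt}f-\mu(f)\big)\Big).$$
Hence $\|\tilde\mu-\mu\|\le C\|\tilde{\mathcal K}^t-\mathcal K^t\|$. Also $\log\mu_u-\log\mu_{\tilde u}$ differs from $2(u-\tilde u)$ by a constant, so $\|\mu_u-\mu_{\tilde u}\|\ge c\|u-\tilde u\|$. On a finite family of systems, we may replace an estimator by the nearest member of the family, which at most doubles its error. It therefore suffices to bound from below the error in $\mu$ or in $u$.

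Fix a nonzero $\psi\in C_c^\infty((0,2\pi)^d)$ with integral zero. Divide the torus into $\nu^d$ equal cubes with corners $z_l$. For a small constant $\gamma$, put
$$u_\alpha=\gamma\nu^{-s}\sum_l\alpha_l\,\psi(\nu(\cdot-z_l)),\qquad\alpha\in\{0,1\}^{\nu^d}.$$
Then $\|u_\alpha\|_{C^s}\le C\gamma$. If $\alpha$ and $\tilde\alpha$ differ in at least $\nu^d/8$ places, then $\|u_\alpha-u_{\tilde\alpha}\|\ge c\gamma\nu^{-s}$.

*Lower bound in (a).* Take $\nu=\lceil(2m)^{1/d}\rceil$, $a=I/(1+u_\alpha)$ and $b=0$. The invariant density is $1+u_\alpha$. Draw $\alpha$ uniformly. At least half of the open cubes contain no sample point. Flipping their bits preserves the data and the law of $\alpha$, but changes the invariant density by at least $c\nu^{-s}$. The estimator has error at least $c\nu^{-s}$ on one system in each such pair.

*Lower bound in (b).* Take
$$\nu=\big\lceil8\min\big(m^{1/(2s+d)},(mh)^{1/(2s+d-2)}\big)\big\rceil.$$
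Since $s\ge2$, we have $\|\nabla u_\alpha\|_\infty^4\le C\gamma^2\nu^{-2s}$. Lemma 4.10 gives
$$m\,\mathrm{KL}(\mathbb P_{u_\alpha}\|\mathbb P_0)\le Cm\gamma^2\nu^{-2s}\min(1,h\nu^2)\le C\gamma^2\nu^d.$$
The Varshamov–Gilbert bound [25, Lemma 2.9] supplies at least $2^{\nu^d/8}$ vectors, together with zero, at mutual Hamming distance at least $\nu^d/8$. For small $\gamma$, the divergences are an arbitrarily small fraction of the logarithm of their number. By Fano's method [25, Theorem 2.5], every test then fails on one of them with probability at least $1/2$. This gives the lower bound
$$c\nu^{-s}\asymp m^{-s/(2s+d)}+(mh)^{-s/(2s+d-2)},$$
which settles $d\ge3$.

For $d\le2$, we also use $\nu=\lceil(mh)^{1/(2s+2)}\rceil$ and the family
$$u_\alpha=\frac\gamma{\sqrt{mh}}\sum_{k\in\{1,\dots,\nu\}^d}\alpha_k\frac{\cos(k\cdot x)}{|k|},\qquad\alpha_k\in\{0,1\}.$$
Again $\|u_\alpha\|_{C^s}\le C\gamma$. By Lemma 4.10, two systems differing in one bit have sample laws with divergence at most $\gamma^2$. By Pinsker's inequality, each bit is misidentified with probability at least $1/4$ under the uniform prior.

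The squared error in $u$ is a weighted count of wrong bits. Its maximum is $\mathfrak d^2=\frac{\gamma^2}{2mh}\sum_k|k|^{-2}$, and its mean is at least $\mathfrak d^2/4$. It is therefore at least $\mathfrak d^2/8$ with probability at least $1/8$. The sum $\sum_k|k|^{-2}$ has order $1$ for $d=1$ and order $\log(mh)$ for $d=2$. Taking the larger of the two lower bounds completes the proof. ∎

## 5 Comparison with Other Results

Theorems 4.3, 4.8, 4.12 and 4.14 of [1] treat one limit at a time. For a Fourier dictionary, the concentration bound in [1, Theorem 4.3] makes the generator error small only when $m\gg n^4N^3\log N$. Our Theorem 4.3(a) controls the whole semigroup once $m\gtrsim N\log N$. This is the familiar sample size for stable least squares [16], and $m\ge N$ is needed even to invert $\widehat G$. The conclusion is also stronger: it has a rate, holds in operator norm, and extends to infinite time.

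The bounds in [4–7] include Monte Carlo rates for the estimated matrices, growing dictionaries [6], and faster rates for individual observables under holomorphy [7]. Our bounds cover all powers with $jh\ge t_0$ and all observables in $L^2(\rho)$ on a single event.

The closest results at small lag are [10] and [11]. Both allow trajectory data, which we do not treat. In [10], the resolvent is estimated as a map from a reproducing kernel Hilbert space into $L^2$, with a bias of order $h$. In [11], Mou obtains an observation time nearly linear in $N$ and a variance term analogous to $\ell_d(n)/(mh)$. That result concerns one value function and requires a step polynomially small in $N$. The bound (6) concerns the full semigroup, and it needs no such restriction on the step.

The minimax results in [12, 13] assume a fixed lag and use different model classes. The exponents in $\mathfrak r(m,h)$ are known from pointwise estimation of invariant densities [14, 15]. Theorem 4.9 shows that they govern the entire semigroup in operator norm, and that powers of the unregularized regression matrix attain them.

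## 6 Conclusion

Under an explicit stability hypothesis, the three limits in the analysis of SDMD can be taken together. For elliptic diffusions, they can be replaced by one finite-sample bound that is uniform over all times $t\ge t_0$. Its rate is minimax for snapshot data and within a logarithm of minimax for generator data.

The sharp rates are proved for Fourier dictionaries on the torus with independent samples. We do not claim that the sample conditions in Theorems 4.2 and 4.3(b) are necessary. Extending the sharp rates to learned dictionaries, degenerate noise and single trajectories is left open.

## Appendix A. Bernstein Inequalities

**Lemma A.1** ([26, Theorem 1.6], [27, Theorem 3.4]). Let $\bar X$ be the average of $m$ independent copies of a centered random $N\times N$ matrix $X$. Consider either of the following settings.

- The norm is the operator norm, $q=\log(2N/\delta)$, and the variance parameter is $\mathsf v=\max(\|\mathbb EXX^*\|,\|\mathbb EX^*X\|)$.
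- The norm is the Hilbert–Schmidt norm, $q=\log(2/\delta)$, and the variance parameter is $\mathsf v=\mathbb E\|X\|_{\rm HS}^2$.

If $\|X\|\le H$ almost surely in the chosen norm, then with probability at least $1-\delta$,
$$\|\bar X\|\le\sqrt{\frac{2\mathsf vq}m}+\frac{2Hq}{3m}.$$
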